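# Learning All Spectral Methods from Random PCA Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** He et al. (2025) built Transformers that imitate the power method and used them to bound the risk of pretraining for principal component analysis (PCA). Small risk on random matrices does not obviously mean that an algorithm has been learned. This work proves that it does. Take any network whose squared overlap with the top eigenvector of a $d$-dimensional white Wishart matrix beats random guessing by a factor $d^\epsilon$. With its weights frozen, it can be prompted to compute the Lipschitz spectral functions and gapped principal subspaces of *every* bounded data matrix of size $d^{\epsilon/250}$. This follows from a general theorem for smoothed orthogonally invariant ensembles: an estimator that sufficiently outperforms degree-$\tau$ polynomial filters on average can multiply $\tau$ orthogonal matrices in the worst case. The theorem also applies to spiked covariance models and weakly separated Gaussian mixtures. As a consequence, constant-depth Transformers of polynomial size and precision cannot beat random guessing on Wishart PCA by any polynomial factor, unless $\mathsf L\subseteq\mathsf{TC}^0$.

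## 1 Introduction

He, Cao, Chen, Wu, Fan and Liu [1] proposed that a Transformer pretrained on solved instances of an unsupervised problem learns an algorithm for that problem. Their main example is PCA. They construct weights that approximate the power method and deduce a risk bound for the empirical risk minimizer.

Such an argument shows that the power method is one way to attain small risk. The trained network might use another. Random matrices have highly predictable spectra, and a network could exploit this without acquiring any general ability. Indeed, Transformers trained on Wigner matrices fail on other spectra [2].

We prove the converse: any network that does PCA on random data contains a worst-case algorithm, which prompting can extract. We make no assumption on the architecture, the weights or the training procedure.

**Contributions.**

1. We give a worst-case to average-case reduction for PCA (Theorem 2.1). The number of worst-case iterations it extracts is governed by the degree of the polynomial filters that the network outperforms.
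2. We show that a network pretrained for one eigenvector of pure noise computes spectral functions of arbitrary data, even if its squared overlap is only $d^{-1+\epsilon}$ (Theorems 2.2 and 2.3). Pretraining with an eigengap, on a spiked model, or on weakly separated mixtures yields $c\log d$ worst-case iterations (Theorems 2.2 and 3.1).
3. We derive average-case depth lower bounds from worst-case conjectures (Section 4). The bounds are $\Omega(\log d)$ for pure noise and $\Omega(\log\log d)$ for spike recovery, matching repeated squaring.

### 1.1 Related Works

**Transformers for Unsupervised Learning.** Constructions for PCA and Gaussian mixtures appear in [1, 3, 4]. The closest result on what is actually learned is due to Wu, Zhang and Cao [5]. They prove that gradient descent drives a looped linear Transformer with layer normalization to the power method; see also [6]. Their analysis follows the weights of a specific model, while ours uses only the risk.

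**Average-Case Hardness.** Worst-case to average-case reductions are known for linear algebra over finite fields [7, 8]. They are also known for group products, where they have been applied to Transformers [9]. These arguments rerandomize the whole input. For PCA, a rotation randomizes the eigenvectors but leaves the unknown spectrum in place. Known lower bounds for random PCA count matrix–vector queries [10], or start from another average-case problem [11, 12]. We know of no earlier reduction from a worst-case problem to the top eigenvector of a Gaussian matrix.

**Sources of the Proof Ideas.** We encode a computation in an eigenvector with the Feynman–Kitaev clock [13]. We also use Jacobi matrices [14], the duality between polynomial inequalities and moment matching [15], the Gaussian mechanism [16], and the quantum-walk formula for Chebyshev polynomials [17]. Planting in the eigenvectors of a matrix with a sampled spectrum appears in [11]. The new step is to build a clock from two moment-matched measures supported on the spectrum of a random sample. The clock can then replace part of that sample almost undetectably.

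**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|p\|_{\mathcal J}=\max_{\mathcal J}|p|$. Throughout, $2\le d\le N$ and $\phi=\sqrt{d/N}$. The $d\times N$ matrices $G$ and $Z$ have independent standard normal entries. Asymptotic statements concern sequences indexed by $d$ and hold for large $d$. The constants in $c$, $C$, $\lesssim$ and $\asymp$ may depend on parameters declared fixed.

**Organizations.** Section 2 treats PCA, Section 3 spikes and mixtures, and Section 4 depth. Section 5 lists limitations. All proofs are in the supplementary material.

## 2 Learning the Power Method from PCA

### 2.1 The Transformers

A *network* is any measurable map $F:\mathbb R^{d\times N}\to\mathbb R^d$ with $\|F\|\le1$. It may use internal randomness, such as the auxiliary matrix of [1]. Let $v(X)$ be a top unit eigenvector of $XX^\top$. The *gain* of $F$ is
$$d\cdot\mathbb E\langle F(X),v(X)\rangle^2 .$$
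A random unit vector has gain $1$. A Transformer with risk $\mathbb E\|TF(X)-v(X)\|\le1/2$, in the loss of [1], has gain at least $d/4$ after projection onto the unit ball.

### 2.2 The Power Iterations

The worst-case task is a power iteration whose matrix may change at every step. Given orthogonal $q\times q$ matrices $O=(O_1,\dots,O_\tau)$, we must compute
$$y=O_1O_2\cdots O_\tau e_1 .$$
Any other fixed starting vector can be absorbed into $O_\tau$.

A *prompt law* is a distribution over pairs $(\mathcal E,R)$. Here $\mathcal E$ is an affine map from such tuples $O$ to $\mathbb R^{d\times N}$, and $R:\mathbb R^d\to\mathbb R\times\mathbb R^q$ is linear. The pair is drawn before $O$ is seen.

> **Algorithm 1: Prompting a Frozen Network**
>
> 1. Draw $M$ independent pairs $(\mathcal E_\ell,R_\ell)$ from the prompt law.
> 2. In parallel, compute $(w_0^{(\ell)},w^{(\ell)})=R_\ell\,F(\mathcal E_\ell(O))$.
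> 3. Return $\hat y=\sum_\ell w_0^{(\ell)}w^{(\ell)}\big/\sum_\ell (w_0^{(\ell)})^2$, with $0/0=0$.

The prompts are affine in $O$, so every product of two input matrices is formed inside $F$.

### 2.3 Pretraining on Invariant Ensembles

**Assumption 1 (Pretraining Law).** We have $X=X_0+\sigma Z$, with $\sigma>0$ and $Z$ independent of $X_0$. The law of $X_0$ is invariant under left and right orthogonal multiplication. Its singular values $s=(s_1>\dots>s_d)$ are almost surely distinct, with left singular vectors $u_1,\dots,u_d$.

**Definition 1 (Resistant Spectrum).** Let $r,\tau\ge1$ be integers, and let $\Lambda\ge1$, $\delta\in(0,1]$ and $b>0$. We call $s$ *resistant* if $s_1-s_d\le b$ and, for every $j\le r$ and every real polynomial $p$ of degree at most $2\tau$,
$$\#\{i>r:\ |p(s_i)|\ge|p(s_j)|/\Lambda\}\ \ge\ \delta d .$$

We measure the network by
$$\rho=\frac1r\sum_{j\le r}\mathbb E\big[\langle F(X),u_j\rangle^2\,\mathbb 1\{s\text{ is resistant}\}\big].$$

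### 2.4 Theoretical Results

**Theorem 2.1 (Average-Case PCA Gives Worst-Case Iterations).** *Under Assumption 1, let $q\ge1$ be an integer with*
$$\rho d\ge\frac{200\,\Lambda q\tau}{\delta},\qquad \sigma\ge\frac{70\,q^{3/2}\tau b\sqrt{\log d}}{\delta d}.\tag{1}$$
*There is a prompt law, not depending on $F$, with the following property. For every orthogonal tuple $O$, every $\zeta\in(0,1)$ and every $M\ge64\rho^{-1}\log(2/\zeta)$, with probability at least $1-\zeta$,*
$$\|\hat y-O_1\cdots O_\tau e_1\|\le80\sqrt{\frac{\Lambda q\tau}{\zeta\,\delta\,\rho d}} .$$

**Remark 1.** On a resistant spectrum, every nonzero filter $p$ of degree at most $\tau$ satisfies $p(s_j)^2/\sum_ip(s_i)^2\le\Lambda/(\delta d)$. The first condition in (1) asks that the network beat this ceiling by a factor $200q\tau$.

**Definition 2.** A network is *$(\tau,\epsilon)$-universal* if some prompt law has the following property for $q=\lfloor d^{\epsilon/40}\rfloor$ and $M=d$. For every $O$, Algorithm 1 has error at most $d^{-\epsilon/4}$ with probability at least $1-d^{-\epsilon/4}$.

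We now specialize to Gaussian data labeled by the sample eigenvector, as in [1].

**Theorem 2.2 (Gaussian Pretraining).** *Fix $\epsilon\in(0,1]$ and $B,C_0\ge1$, and let $N\le C_0d$.*

*(a) Let $X=G/\sqrt N$. If the gain of $F$ is $\gtrsim d^\epsilon$, then $F$ is $(\lfloor d^{\epsilon/40}\rfloor,\epsilon)$-universal.*

*(b) Let $X=\Sigma^{1/2}G/\sqrt N$, where $\Sigma$ is independent of $G$ and has any conjugation-invariant law with $I\preceq\Sigma\preceq BI$. Let $\mathcal G$ be the event that the top two singular values of $X$ differ by at least $d^{-1/4}$. If $d\,\mathbb E[\langle F(X),v(X)\rangle^2\mathbb 1_{\mathcal G}]\gtrsim d^\epsilon$, then $F$ is $(\lfloor c\log d\rfloor,\epsilon)$-universal.*

Polynomially many iterations suffice to recover spectral functions of arbitrary data.

**Theorem 2.3 (All Spectral Methods).** *Let $F$ be as in Theorem 2.2(a), and put $n=d^{\epsilon/250}$. Let $Y\in[-1,1]^{n_1\times n_2}$ be arbitrary, with $n_1,n_2\le n$, and let $A=YY^\top/(n_1n_2)$. There is a batch of at most $d^2$ random prompts, each affine in the numbers $Y_{ij}$ and $(1-Y_{ij}^2)^{1/2}$, such that the following hold with probability at least $1-n^{-50}$.*

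*(a) For every $f:[0,1]\to[-1,1]$ with Lipschitz constant at most $2n$, a fixed linear function $\hat f$ of the outputs of Algorithm 1 satisfies $\|\hat f-f(A)\|\le n^{-4}$.*

*(b) For every $k$ with $\lambda_k(A)-\lambda_{k+1}(A)\ge1/n$, one of $O(n)$ fixed matrices $\hat f$, selected by its trace, is within $n^{-2}$ of the projector onto the top $k$ eigenvectors of $A$.*

**Remark 2.** Some encoding of the input is unavoidable. Changing $F$ near any given matrix can destroy its answer there while barely changing its risk.

## 3 Spikes and Mixtures of Gaussians

### 3.1 Problem Setup

Fix $\lambda>0$, put $\beta=\lambda\sqrt{d/N}$, and let $u_*$ be uniform on the unit sphere. In this scaling the spectral threshold is $\lambda=1$. The input is $X=[x_1,\dots,x_N]/\sqrt N$, with columns independent given $u_*$.

In the *spiked model*, $x_i\sim\mathcal N(0,I+\beta u_*u_*^\top)$, and the target is $u_*$.

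In the *mixture model*, $x_i\sim\mathcal N(z_i\sqrt\beta\,u_*,I)$ for independent uniform signs $z_i$. A clustering network returns $\hat z(X)\in[-1,1]^N$, with overlap $\mathrm{ov}=\langle\hat z,z\rangle/N$. The clustering loss of [1] equals $(1-|\mathrm{ov}|)/2$. Define $F_{\hat z}(X)=X\hat z(X)/(3\sqrt N)$ when this vector has norm at most $1$, and $F_{\hat z}(X)=0$ otherwise.

### 3.2 Theoretical Results

**Theorem 3.1.** *Fix $\lambda>0$, $\epsilon\in(0,1]$ and $C_0$, and let $N\le d^{C_0}$.*

*(a) In the spiked model, if $\mathbb E\langle F(X),u_*\rangle^2\gtrsim d^{\epsilon-1}$, then $F$ is $(\lfloor c\log d\rfloor,\epsilon)$-universal.*

*(b) In the mixture model with $N\ge d^4$, if $\mathbb E\,\mathrm{ov}^2\gtrsim\beta d^{\epsilon-1}$, then $F_{\hat z}$ is $(\lfloor c\log d\rfloor,\epsilon)$-universal.*

**Remark 3.** In part (b), the oracle that knows $u_*$ has $\mathbb E\,\mathrm{ov}^2\asymp\beta$, and a random hyperplane has $\mathbb E\,\mathrm{ov}^2\asymp\beta/d$. The hypothesis is again a factor $d^\epsilon$ over guessing.

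## 4 The Depth of Spectral Learning

We say that a network has *circuit depth $L$* if it is computed by a threshold circuit of depth $L$ and size $d^{O(1)}$. The circuit reads the entries of $X$, clipped to $[-d,d]$ and rounded down to $\kappa\le d^{O(1)}$ binary places. It may use random bits, and it outputs fixed-point numbers. All circuits are nonuniform.

A layer of the Transformer in [1] consists of iterated sums, pairwise products and comparisons, each of which has constant threshold depth [18]. So $L$ such layers, with polynomial width and fixed-point precision, have circuit depth $O(L)$. See [19] for softmax attention.

**Theorem 4.1.** *Suppose that $F$, or $\hat z$, satisfies a hypothesis of Theorem 2.2 or 3.1 and has circuit depth $L$. Let $\tau$ be the number of steps given there, and let $q=\lfloor d^{\epsilon/40}\rfloor$. Then the product of any $\tau$ permutation matrices of size $q$ is computed by a deterministic threshold circuit of size $d^{O(1)}$ and depth $L+O(1)$. Each entry of the product has a Boolean formula of size $q^{O(L+1)}$.*

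For $\tau=q$, this product problem is complete for logspace under first-order projections [20]. Its smallest known formulas have size $q^{O(\log\tau)}$, which is conjectured to be optimal; see [21, Sections 1.2 and 1.4]. The following is immediate.

**Corollary 4.1.1.**

*(a) Unless $\mathsf L\subseteq\mathsf{TC}^0$, no network of constant circuit depth has gain $\gtrsim d^\epsilon$ in the setting of Theorem 2.2(a), for any $\epsilon>0$.*

*(b) Assume that multiplying $\tau\le q$ permutation matrices of size $q$ requires formulas of size $q^{\Omega(\log\tau)}$. Then $L=\Omega(\log d)$ in Theorem 2.2(a), and $L=\Omega(\log\log d)$ in Theorems 2.2(b) and 3.1.*

**Remark 4.** Repeated squaring performs $2^k$ power iterations in circuit depth $O(k)$. Polynomially many iterations suffice on pure noise, and $O(\log d)$ suffice under a constant relative eigengap. Both orders in part (b) are therefore attained.

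## 5 Discussions

The results have four limitations.

1. The worst-case instances are polynomially smaller than the pretraining instances. We have not optimized the exponents.
2. We describe what any successful network can do, and do not prove that training succeeds.
3. The depth bounds are conditional, although the reductions are not.
4. We need two-sided invariance and an isotropic Gaussian component. This excludes the ill-conditioned synthetic covariances of [1], and mixtures with $N\asymp d$, whose sign labels break right invariance.

Extending the reduction to those mixtures is the most natural open problem.

---

# SUPPLEMENTARY MATERIAL

## A Additional Theoretical Background

We use three classical facts about polynomials [22]. Let $p$ have degree at most $k$, and let $\mathcal J$ be a compact interval.

- *Markov:* $\|p'\|_{\mathcal J}\le2k^2\|p\|_{\mathcal J}/|\mathcal J|$.
- *Chebyshev:* $|p(x)|\le(2+4\,\mathrm{dist}(x,\mathcal J)/|\mathcal J|)^k\|p\|_{\mathcal J}$.
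- *Jackson:* a $K$-Lipschitz function on $[0,1]$ is uniformly within $CK/k$ of a polynomial of degree $k$.

Let $g_1>\dots>g_d$ be the singular values of $G/\sqrt N$. Each of the events $g_1>1+\phi+x$ and $g_d<1-\phi-x$ has probability at most $e^{-Nx^2/2}$ [23].

**Lemma A.1 (Rigidity; [24, Theorem 2.10]).** *Let $N\le d^{C_0}$ and $\chi_i=(g_i^2-1-\phi^2)/\phi$. Let $\gamma_i$ be the upper $i/d$ quantile of the density*
$$\frac{\sqrt{4-x^2}}{2\pi(1+\phi^2+\phi x)}\quad\text{on }[-2,2].$$
*For fixed $\eta>0$, with probability at least $1-d^{-2}$, we have $|\chi_i-\gamma_i|\le d^{-2/3+\eta}$ for all $i\le d/2$.*

On $[0,2]$ this density is $\asymp\sqrt{2-x}$, uniformly in $\phi$, and has mass at most $1/2$.

**Lemma A.2.** *On the event of Lemma A.1 with $\eta\le1/30$, the interval $\mathcal J=[\sqrt{1+\phi^2},g_1]$ has length $\asymp\phi$. Let $1\le\tau\le d^{1/40}$, and let $p$ have degree at most $2\tau$. Then $|p|\ge\|p\|_{\mathcal J}/2$ on a subinterval of $\mathcal J$ containing $\gtrsim d/\tau^3$ of the $g_i$.*

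*Proof.* The length follows from $\chi_1=2+o(1)$. Markov's inequality gives a subinterval of length $|\mathcal J|/(16\tau^2)$ on which $|p|\ge\|p\|_{\mathcal J}/2$. In the variable $\chi$, it has length $\asymp\tau^{-2}$ and lies in $[0,2+d^{-2/3+\eta}]$. Its middle third lies in $[0,2]$ and contains $\gtrsim d/\tau^3$ quantiles $\gamma_i$. By rigidity, the corresponding $\chi_i$ lie in the whole subinterval. ∎

**Lemma A.3 (Gaussian Shift).** *If $\|\Delta\|_F^2\le1/(8\log d)$ and $0\le f\le1$, then $\mathbb Ef(Z+\Delta)\le2\,\mathbb Ef(Z)+1/d$.*

*Proof.* The log-likelihood ratio of the two laws, evaluated at $Z+\Delta$, is $\|\Delta\|_F^2/2+\langle\Delta,Z\rangle$. It exceeds $\log2$ only if $\langle\Delta,Z\rangle>1/2$. This has probability at most $\exp(-1/(8\|\Delta\|_F^2))\le1/d$. ∎

## B Proofs

### B.1 Proof of Theorem 2.1

We first construct a matrix whose spectrum does not depend on $O$ and whose eigenvectors contain $y$.

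**Lemma B.1 (A Clock with Prescribed Spectrum).** *Let $\nu_0,\nu_1$ be finitely supported probability measures on $\mathbb R$ with disjoint supports and equal moments up to order $2\tau$. There are a symmetric matrix $H(O)$, affine in $O$, and a fixed matrix $E_0$ with $q+1$ orthonormal rows, such that for all orthogonal $O$:*

*(i) The eigenvalues of $H(O)$ are the atoms of $\nu_0$, each once, and the atoms of $\nu_1$, each $q$ times.*

*(ii) Each atom $x$ of $\nu_0$ has a unit eigenvector $\psi$ with $E_0\psi=\sqrt{\nu_0(\{x\})/2}\;(1,y)$.*

*Proof.* Each measure has at least $\tau+1$ atoms. Otherwise the product of $(x-x_i)^2$ over its atoms $x_i$ would have degree at most $2\tau$. It would have zero integral under that measure and positive integral under the other.

For $a\in\{0,1\}$, let $p_0=1,p_1,\dots$ be the orthonormal polynomials of $\nu_a$, with positive leading coefficients. Put $J_a(k,l)=\int xp_kp_l\,d\nu_a$. This matrix is tridiagonal and represents multiplication by $x$ on $L^2(\nu_a)$. Its eigenvalues are therefore the atoms, and the atom $x$ has unit eigenvector $\sqrt{\nu_a(\{x\})}\,(p_k(x))_k$.

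The polynomials $p_0,\dots,p_\tau$ depend only on the moments up to order $2\tau$. Hence $J_0$ and $J_1$ agree in the entries $(k,k)$ for $k<\tau$, and in the entries $(k-1,k)$ for $k\le\tau$.

Let $H_*=J_0\oplus J_1\oplus\dots\oplus J_1$, with $q$ copies of $J_1$. For $0\le k\le\tau$, call the span of the $k$-th coordinates of the $q+1$ summands *level $k$*. Identify all levels with $\mathbb R^{q+1}$ using one orthonormal basis, in which the $J_0$ summand corresponds to $(1,e_1)/\sqrt2$. Let $E_0$ read off level $0$.

The only nonzero blocks of $H_*$ that meet a level below $\tau$ are $J_0(k,k)I$, $J_0(k-1,k)I$, and their transposes. Put $\bar O_k=1\oplus O_k$. Define $H(O)$ by replacing block $(k-1,k)$ with $J_0(k-1,k)\bar O_k$ for $1\le k\le\tau$, and block $(k,k-1)$ with its transpose.

Let $W$ act as $W_k=\bar O_{k+1}\cdots\bar O_\tau$ on each level $k<\tau$, and as the identity elsewhere. Since $W_{k-1}W_k^\top=\bar O_k$, we have $H(O)=WH_*W^\top$. This proves (i). It also proves (ii), because $W_0(1,e_1)=(1,y)$. ∎

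*Proof of Theorem 2.1.* Sample $X_0=U\,\mathrm{diag}(s)V^\top$. By invariance, we may take $U$ and $V$ to be uniform matrices with orthonormal columns, independent of each other and of $s$. If $s$ is not resistant, set $\mathcal E=0$ and $R=0$. Otherwise proceed as follows. Every choice below can be made measurably in $s$.

**1. Choosing the Nodes.** Let $h=\lfloor\delta d/(4\tau+2)\rfloor$. By (1) and $\rho\le1$, we have $h\ge\delta d/(12\tau)\ge q$. For each residue $a$ modulo $h$, put
$$\mathcal A_a=\{i:\ r<i\le d-h,\ i\equiv a\},\qquad \mathcal B_a=\bigcup_{i\in\mathcal A_a}\{i,\dots,i+q-1\}.$$
The blocks in this union are disjoint.

Let $\omega_a=\sum_{i\in\mathcal A_a}(s_i-s_{i+q-1})$. Telescoping gives $\sum_a\omega_a\le qb$. So at least half of the residues satisfy $\omega_a\le2qb/h$. Draw $a$ uniformly among those, and draw $j$ independently and uniformly from $\{1,\dots,r\}$. An index belongs to $\mathcal B_a$ for at most $q$ residues, so
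$$\mathbb P(i\in\mathcal B_a\mid s)\le2q/h\qquad\text{for every }i.\tag{2}$$

**2. Matching the Moments.** Let $p$ have degree at most $2\tau$. The set $\{x:|p(x)|\ge|p(s_j)|/\Lambda\}$ is a union of at most $2\tau+1$ intervals. By resistance, one of them contains $s_i$ for at least $2h$ consecutive indices $i>r$. One of the first $h$ of these indices lies in $\mathcal A_a$. Therefore
$$|p(s_j)|\le\Lambda\max_{i\in\mathcal A_a}|p(s_i)| .$$
By the Hahn–Banach theorem, there are numbers $c_i$ with $\sum|c_i|\le\Lambda$ such that
$$p(s_j)=\sum_{i\in\mathcal A_a}c_i\,p(s_i)\qquad\text{whenever }\deg p\le2\tau .$$

Let $\Gamma=\sum_{c_i>0}c_i\le\Lambda$. Taking $p=1$ shows that $\Gamma=1+\sum_{c_i<0}|c_i|$. Let $\nu_0$ put mass $1/\Gamma$ at $s_j$, and mass $|c_i|/\Gamma$ at each $s_i$ with $c_i<0$. Let $\nu_1$ put mass $c_i/\Gamma$ at each $s_i$ with $c_i>0$. These measures satisfy the hypotheses of Lemma B.1. Take $H(O)$ and $E_0$ from that lemma.

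**3. Building the Prompt.** Let $S$ consist of $j$, each $i$ with $c_i<0$, and the block $\{i,\dots,i+q-1\}$ of each $i$ with $c_i>0$. Then $|S|$ is the size of $H(O)$, and $S\setminus\{j\}\subseteq\mathcal B_a$. With subscripts selecting columns, define
$$\mathcal E(O)=X_0+U_S\big(H(O)-\mathrm{diag}(s_S)\big)V_S^\top+\sigma Z,\qquad R=E_0U_S^\top .$$
This prompt law depends on neither $F$ nor $O$.

**4. Comparing with a Pretraining Instance.** Fix $O$. Write $H(O)=\Psi D\Psi^\top$, where $\Psi$ is orthogonal with columns $\psi_i$ indexed by $S$. Order the eigenvalues so that $D$ has entry $s_j$ at $j$, and entry $s_i$ at every index contributed by node $i$. Choose $\psi_j$ as in Lemma B.1(ii). By (1),
$$\|D-\mathrm{diag}(s_S)\|_F\le\sqrt q\,\omega_a\le\frac{24q^{3/2}\tau b}{\delta d}\le\frac{\sigma}{\sqrt{8\log d}} .\tag{3}$$

Obtain $\tilde U,\tilde V$ from $U,V$ by replacing $U_S,V_S$ with $U_S\Psi,V_S\Psi$. Put
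$$\tilde X=\tilde U\,\mathrm{diag}(s)\tilde V^\top+\sigma Z .$$
Given $(s,a,j)$, the matrices $\tilde U,\tilde V$ are still independent and uniform. So, given $s$, the pair $(\tilde X,\tilde U)$ has the law of $(X,U)$ and is independent of $(a,j)$. Moreover,
$$\mathcal E(O)-\tilde X=\tilde U_S\big(D-\mathrm{diag}(s_S)\big)\tilde V_S^\top.\tag{4}$$

First apply the readout to $F(\tilde X)$. Put $\alpha_i=\langle F(\tilde X),\tilde u_i\rangle$. Since $R=E_0\Psi\tilde U_S^\top$,
$$RF(\tilde X)=\frac{\alpha_j}{\sqrt{2\Gamma}}\,(1,y)+\xi,\qquad\|\xi\|^2\le\sum_{i\in\mathcal B_a}\alpha_i^2 .$$
Set $\alpha_j=0$ and $\xi=0$ when $s$ is not resistant, and write $\theta=q\tau/(\delta d)\ge1/d$. The independence just noted, together with (2) and $\sum_i\alpha_i^2\le1$, gives
$$\mathbb E\alpha_j^2=\rho,\qquad\mathbb E\|\xi\|^2\le2q/h\le24\theta .$$

For a readout $(w_0,w)$, which has norm at most $1$, define
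$$f_1=\tfrac12\|w-w_0y\|^2,\qquad f_2=\min\{1,2\Lambda w_0^2\}.$$
Both lie in $[0,1]$. At the input $\tilde X$ we have $f_1\le\|\xi\|^2$. Using $(x+x')^2\ge x^2/2-x'^2$ and $\Gamma\le\Lambda$, we also have $f_2\ge\alpha_j^2/2-2\Lambda\|\xi\|^2$.

Now condition on everything except $Z$. By (3) and (4), Lemma A.3 applies in both directions between $\tilde X$ and $\mathcal E(O)$. At the input $\mathcal E(O)$ we therefore obtain
$$\mathbb Ef_1\le49\theta,\qquad\mathbb Ef_2\ge\tfrac12\big(\rho/2-49\Lambda\theta\big)\ge\rho/8,$$
where the last step uses (1).

**5. Combining the Passes.** By the Chernoff bound, $\sum_\ell f_2^{(\ell)}\ge M\rho/16$, except with probability $e^{-M\rho/64}\le\zeta/2$. On that event, $\sum_\ell(w_0^{(\ell)})^2\ge M\rho/(32\Lambda)$.

By Markov's inequality, $\sum_\ell\|w^{(\ell)}-w_0^{(\ell)}y\|^2\le196M\theta/\zeta$, except with probability $\zeta/2$. The Cauchy–Schwarz inequality now gives
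$$\|\hat y-y\|^2\le\frac{\sum_\ell\|w^{(\ell)}-w_0^{(\ell)}y\|^2}{\sum_\ell(w_0^{(\ell)})^2}\le\frac{6272\,\Lambda\theta}{\zeta\rho}.$$
Since $6272<80^2$, the theorem follows. ∎

### B.2 Proof of Theorem 2.2

Let $q=\lfloor d^{\epsilon/40}\rfloor$. To prove $(\tau,\epsilon)$-universality, it suffices to verify
$$\rho d\gtrsim d^{0.9\epsilon},\qquad \frac{\Lambda q\tau}{\delta}\lesssim d^{\epsilon/8},\qquad\frac{q^{3/2}\tau b\sqrt{\log d}}{\delta d}=o(\sigma).\tag{5}$$
Indeed, Theorem 2.1 then applies with $\zeta=d^{-\epsilon/4}$ and $M=d$, and gives error $O(d^{-0.26\epsilon})$.

The next lemma transfers correlation from the label $v=v(X)$ to the singular vectors of $X_0$.

**Lemma B.2.** *Under Assumption 1, let $\Pi=\sum_{j\le r}u_ju_j^\top$. Then*
$$\mathbb E\|\Pi F(X)\|^2\ge\mathbb E\big[\langle F(X),v\rangle^2\|\Pi v\|^2\big].$$

*Proof.* Let $v'$ be the top right singular vector of $X$. The reflections $Q=I-2vv^\top$ and $Q'=I-2v'v'^\top$ satisfy $QXQ'=X$. The conditional law of $X_0$ given $X$ is its prior reweighted by $\exp(-\|X-X_0\|_F^2/2\sigma^2)$. It is therefore invariant under $X_0\mapsto QX_0Q'$.

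So the positive semidefinite matrix $\mathbb E[\Pi\mid X]$ commutes with $Q$ and has $v$ as an eigenvector. It follows that $\mathbb E[\Pi\mid X]\succeq\mathbb E[\|\Pi v\|^2\mid X]\,vv^\top$. Evaluate both quadratic forms at $F(X)$ and take expectations. ∎

**Part (a).** Take $t=d^{-2/3}$, $r=\lceil d^{\epsilon/10}\rceil$ and $\tau=q$. Write
$$X=\sqrt{1-t}\,\bar X+\sqrt{t/N}\,Z,$$
where $\bar X$ has the law of $G/\sqrt N$. Thus $X_0=\sqrt{1-t}\,\bar X$ and $\sigma\asymp d^{-5/6}$. Apply Lemma A.1 to both $X$ and $\bar X$, with $\eta=\epsilon/30$. The following statements hold outside an event of probability $O(d^{-2})$.

The top $r$ singular values $\bar s_j$ of $\bar X$ lie in $\mathcal J$, and $r=o(d/\tau^3)$. By Lemma A.2 and rescaling, $s$ is resistant with $\Lambda=2$, $\delta\asymp\tau^{-3}$ and $b=3$.

The Gaussian pair $(X,\bar X)$ is exchangeable. Hence $\bar X=\sqrt{1-t}\,X+\sigma Z'$, with $Z'$ standard and independent of $X$. With $v'$ as in Lemma B.2,
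$$\|\bar X^\top v\|\ge\sqrt{1-t}\,\|X\|+\sigma v^\top Z'v'\ge\bar s_1-Cd^{-2/3+\epsilon/30}.$$
Rigidity also gives $\bar s_1^2-\bar s_{r+1}^2\gtrsim(r/d)^{2/3}\ge d^{-2/3+\epsilon/15}$. Therefore
$$1-\|\Pi v\|^2\le\frac{\bar s_1^2-\|\bar X^\top v\|^2}{\bar s_1^2-\bar s_{r+1}^2}\lesssim d^{-\epsilon/30}.$$

Lemma B.2 now yields $r\rho\ge\frac12\mathbb E\langle F,v\rangle^2-O(d^{-2})$, which is the first condition in (5). The second follows from $q\tau^4\le d^{\epsilon/8}$. The third follows from $q^{3/2}\tau^4\le d^{0.14}$ and $0.14<1/6$.

**Part (b).** Take $\sqrt t=d^{-1/4}/24$, $X_0=(\Sigma-tI)^{1/2}G/\sqrt N$ and $\sigma=\sqrt{t/N}\asymp d^{-3/4}$. Let $r=1$ and $b=3\sqrt B$. Except with exponentially small probability, $s_1\le b$ and $\|\sigma Z\|\le d^{-1/4}/8$.

Let $s_1',s_2'$ be the top singular values of $X$. Since $\|X^\top u_1\|\ge s_1'-2\|\sigma Z\|$, on $\mathcal G$ we then have
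$$1-\langle u_1,v\rangle^2\le\frac{4s_1'\|\sigma Z\|}{s_1'^2-s_2'^2}\le\frac12 .$$
Lemma B.2 gives $d\,\mathbb E\langle F,u_1\rangle^2\gtrsim d^\epsilon$.

We derive resistance from eigenvalue repulsion. By [25, Corollary 3.2.19], the ordered singular values of $G/\sqrt N$ have density
$$\frac{2^d\pi^{d^2/2}(N/2)^{dN/2}}{\Gamma_d(d/2)\,\Gamma_d(N/2)}\prod_ig_i^{N-d}e^{-Ng_i^2/2}\prod_{i<k}(g_i^2-g_k^2),$$
where $\Gamma_d$ is the multivariate gamma function. By Stirling's formula, the prefactor is $e^{O(d^2)}$.

The density of $X_0$ is at most $(2B)^{dN/2}$ times that of $\sqrt B\,G/\sqrt N$. So, on $\{s_1\le b\}$, the density of $s$ is at most
$$\exp\Big(Cd^2-\sum_{i<k}\ell_{ik}\Big),\qquad\ell_{ik}=\log\frac b{|s_i-s_k|}\ge0 .$$
Integrating over $[0,b]^d$ shows that $\sum_{i<k}\ell_{ik}\le C_1d^2$ for a constant $C_1$, except with exponentially small probability.

Let $m=2\tau+1$, with $\tau=O(\log d)$. We claim that every such $s$ is resistant with $\delta=1/4$ and $\Lambda=me^{40C_1m}$. Suppose not. Then some $p$ of degree at most $2\tau$ satisfies $|p(s_i)|<|p(s_1)|/\Lambda$ on a set of at least $d/2$ indices.

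The average of $\ell_{ik}$ over pairs in that set is at most $10C_1$, so the same holds in some subset of size $2m$. At least $m$ indices $i$ of this subset have $\sum_{k\ne i}\ell_{ik}\le40C_1m$, where the sum runs over the subset. Interpolate $p$ at $m$ such points. Each Lagrange basis polynomial has absolute value at most $e^{40C_1m}$ at $s_1$. This gives $|p(s_1)|<|p(s_1)|$, a contradiction.

For $\tau=\lfloor c\log d\rfloor$ with $c$ small, we have $\Lambda\le d^{\epsilon/20}$, and (5) follows. ∎

### B.3 Proof of Theorem 2.3

**1. Chebyshev Polynomials as Orthogonal Products.** On $\mathbb R^{n_1}\otimes\mathbb R^{n_2}\otimes\mathbb R^2$, define the symmetric orthogonal matrix
$$\Phi=\bigoplus_{i,j}\begin{pmatrix}Y_{ij}&\sqrt{1-Y_{ij}^2}\\ \sqrt{1-Y_{ij}^2}&-Y_{ij}\end{pmatrix}.$$
Define isometries by $E_1x=x\otimes(\mathbf 1/\sqrt{n_2})\otimes e_1$ and $E_2x=(\mathbf 1/\sqrt{n_1})\otimes x\otimes e_1$. Then $E_1^\top\Phi E_2=Y/\sqrt{n_1n_2}$.

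Put $K_i=2E_iE_i^\top-I$, $\Omega=(K_1\Phi)(K_2\Phi)$ and $P_k=E_1^\top\Omega^kE_1$. We have $P_0=I$ and $P_1=2A-I$. Also,
$$(\Omega+\Omega^{-1})E_1=(K_1+I)\Phi K_2\Phi E_1=2E_1P_1 .$$
Thus $P_{k+1}+P_{k-1}=2P_kP_1$. It follows that $P_k=T_k(2A-I)$, where $T_k$ is the Chebyshev polynomial.

Let $m=\lceil n^6\rceil$. Both $2m$ and $2n_1n_2$ are below $\lfloor d^{\epsilon/40}\rfloor=\lfloor n^{6.25}\rfloor$. Pad the factors $K_i\Phi$ with identities, and apply Theorem 2.2(a) to each vector $\Omega^kE_1e_i$, for $k\le m$ and $i\le n_1$. This uses at most $d^2$ prompts of the stated form. Since $d^{-\epsilon/4}=n^{-62.5}$, with probability at least $1-n^{-50}$ all the resulting estimates satisfy $\|\hat P_k-P_k\|\le n^{-62}$.

**2. Spectral Functions.** By Jackson's theorem, $f$ is uniformly within $Cn^{-5}$ of a polynomial $\sum_{k\le m}c_kT_k(2x-1)$. This polynomial is bounded by $2$, so $|c_k|\le4$. The spectrum of $A$ lies in $[0,1]$. Hence $\hat f=\sum_kc_k\hat P_k$ proves (a).

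**3. Principal Subspaces.** Let $\Pi_k$ be the desired projector. For each multiple $a$ of $1/(2n)$ in $[0,1]$, let $f_a(x)=\min\{1,2n(x-a)_+\}$. The gap condition ensures that $f_a(A)=\Pi_k$ for some $a$.

For every $a$, we have $f_a(A)\preceq\Pi_k$ if $a\ge\lambda_{k+1}$, and $f_a(A)\succeq\Pi_k$ otherwise. In both cases, $\|f_a(A)-\Pi_k\|\le|\mathrm{tr}f_a(A)-k|$. Choose $a$ to minimize $|\mathrm{tr}\hat f_a-k|$. Then $|\mathrm{tr}f_a(A)-k|\le2n^{-3}$, and so
$$\|\hat f_a-\Pi_k\|\le2n^{-3}+n^{-4}\le n^{-2}.\qquad∎$$

### B.4 Proof of Theorem 3.1

**Part (a).** Put $\lambda'=\max\{2\lambda,20\}$ and
$$\bar X=(I+\lambda'\phi\,u_*u_*^\top)^{1/2}G/\sqrt N .$$
Take $X_0=\sqrt{\lambda/\lambda'}\,\bar X$ and $\sigma^2=(1-\lambda/\lambda')/N$. Then $X_0+\sigma Z$ follows the spiked model, and $\sigma\ge\phi/\sqrt{2d}$. Let $r=1$.

The matrix $\bar X^\top\bar X$ is a positive rank-one update of $G^\top G/N$. The singular values of $\bar X$ therefore interlace: $\bar s_1\ge g_1\ge\bar s_2\ge g_2\ge\cdots$.

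Except with probability $O(d^{-2})$, Lemma A.2 applies, all $g_i$ lie within $2\phi$ of $1$, and the chi-square tail gives $\|G^\top u_*\|^2/N\ge1-\phi/2$. On this event, $\bar s_1\le1+C\phi$ and
$$\bar s_1^2-\bar s_2^2\ge(1+\lambda'\phi)(1-\phi/2)-(1+2\phi)^2\ge\phi .\tag{6}$$
Chebyshev's growth bound gives $|p(\bar s_1)|\le C^\tau\|p\|_{\mathcal J}$ whenever $\deg p\le2\tau$. By Lemma A.2 and interlacing, $s$ is resistant with $\Lambda=2C^\tau$, $\delta\asymp\tau^{-3}$ and $b=C\phi$.

It remains to bound $\rho$. Given $X_0$, the coordinates $\vartheta_i=\langle u_*,u_i\rangle$ have density on the sphere proportional to
$$\exp\Big(\sum_ia_i\vartheta_i^2\Big),\qquad a_i=\frac{N\lambda'\phi}{2(1+\lambda'\phi)}\,\bar s_i^2 .$$
By (6), $a_1-a_i\ge d/4$ for $i\ge2$.

Condition further on all coordinates except $\vartheta_1$ and $\vartheta_i$, and write $(\vartheta_1,\vartheta_i)=\varrho(\cos\varphi,\sin\varphi)$. The angle has density proportional to $e^{-x\sin^2\varphi}$, where $x=(a_1-a_i)\varrho^2$. The bounds $2\varphi/\pi\le\sin\varphi\le\varphi$ on $[0,\pi/2]$ give $x\,\mathbb E\sin^2\varphi\le C$ for all $x\ge0$. Hence $\mathbb E[\vartheta_i^2\mid X_0]\le C/d$ for $i\ge2$.

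Mixed second moments vanish by sign symmetry. Also, $u_*$ and $X$ are independent given $X_0$. Therefore
$$\mathbb E\langle F(X),u_*\rangle^2\le\rho+C/d,$$
and $\rho d\gtrsim d^\epsilon$. For $\tau=\lfloor c\log d\rfloor$ with $c$ small, all conditions in (5) hold.

**Part (b).** Given $(X,u_*)$, the signs $z_i$ are independent, with means $\tanh(\sqrt\beta\langle u_*,x_i\rangle)$. Since $|\tanh x-x|\le|x|^3$,
$$\mathrm{ov}=\sqrt\beta\,\big\langle u_*,X\hat z/\sqrt N\big\rangle+e,\qquad\mathbb Ee^2\le1/N+C\beta^3\lesssim\beta/d .$$
Except with probability $e^{-N/8}$, we have $\|X\|\le2$, and then $X\hat z/\sqrt N=3F_{\hat z}$. The hypothesis therefore gives $\mathbb E\langle F_{\hat z},u_*\rangle^2\gtrsim d^{\epsilon-1}$ in the mixture model.

Given $u_*$, the two models differ only in the law of each $\langle u_*,x_i\rangle$. A Gaussian integral shows that the chi-square divergence of $\frac12\mathcal N(\sqrt\beta,1)+\frac12\mathcal N(-\sqrt\beta,1)$ from $\mathcal N(0,1+\beta)$ is
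$$\frac{1+\beta}{2\sqrt{1+2\beta}}\Big(e^{-\beta}+e^{\beta/(1+2\beta)}\Big)-1=O(\beta^4).$$
By Pinsker's inequality, the two laws of $(u_*,X)$ have total variation distance $O(\sqrt N\beta^2)=O(d/\sqrt N)=O(1/d)$. So $F_{\hat z}$ satisfies the hypothesis of part (a). ∎

### B.5 Proof of Theorem 4.1

In the mixture case, first compute $F_{\hat z}$ from $\hat z$ and a copy of $X$ rounded to $C\log d$ places. This adds constant depth. When $\|X\|\le2$, the rounding changes $F_{\hat z}$ by at most $1/d$, so the proof in B.4 still applies. We may thus treat all cases together.

Run Algorithm 1 on permutation matrices. Each prompt entry is an affine function of the $\tau q^2$ input bits. With probability $1-o(1)$, all its coefficients are bounded by $d^{O(1)}$. Truncate them to $\kappa+O(\log d)$ places, so that every entry moves by at most $2^{-\kappa}d^{-C}$, for a large constant $C$.

Each entry contains an independent Gaussian term with standard deviation $\sigma\ge d^{-O(1)}$. The probability that it lies within $2^{-\kappa}d^{-C}$ of $2^{-\kappa}\mathbb Z$ is therefore at most $2d^{-C}(1+1/\sigma)$. By a union bound, with probability $1-o(1)$ the truncation changes no bit that the network reads. The truncated prompts are iterated sums, which have constant threshold depth.

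Since $y$ is a standard basis vector, it suffices to test whether $\hat y_i>1/2$. This is the test
$$\sum_\ell w_0^{(\ell)}\big(w_i^{(\ell)}-w_0^{(\ell)}/2\big)>0 .$$
It is a linear threshold function of pairwise products of the network's output bits. Its real weights can be replaced by integers with polynomially many bits [26], so it also has constant threshold depth.

We now have a random circuit of depth $L+O(1)$ that finds the first column of the product with probability $1-o(1)$ on each input. Take entrywise majorities of $O(\tau q^2)$ independent copies. A union bound over the at most $2^{\tau q^2}$ inputs shows that one choice of the randomness is correct on all of them. Permuting the columns of $O_\tau$ gives the other columns.

Finally, a threshold gate of polynomial fan-in can be replaced by a fan-in-two circuit of depth $O(\log d)$. Unfolding the result gives formulas of size $2^{O((L+1)\log d)}=q^{O(L+1)}$. ∎

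## References

[1] Y. He, Y. Cao, H.-Y. Chen, D. Wu, J. Fan, H. Liu. Learning spectral methods by Transformers. arXiv:2501.01312.

[2] F. Charton. Linear algebra with transformers. arXiv:2112.01898.

[3] Y. He, H.-Y. Chen, Y. Cao, J. Fan, H. Liu. Transformers versus the EM algorithm in multi-class clustering. arXiv:2502.06007.

[4] Z. Chen, R. Wu, G. Fang. Transformers as unsupervised learning algorithms: a study on Gaussian mixtures. arXiv:2505.11918.

[5] L. Wu, C. Zhang, Y. Cao. Looped Transformers with layer normalization provably learn the power method. arXiv:2606.00605.

[6] R. Maulen-Soto, C. Boyer. Attention-based PCA. arXiv:2605.18315.

[7] M. Blum, M. Luby, R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *JCSS*, 1993.

[8] Worst-case to average-case reductions for linear algebra: optimal, simple, and general. arXiv:2612.21504.

[9] J. He, J. Fan, X. Xiao, R. Marculescu, A. Ribeiro. Ceiling of a task: when can a Transformer succeed without its chain of thought? arXiv:2609.33134.

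[10] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. arXiv:1804.01221.

[11] A. Bandeira, D. Kunisky, A. Wein. Computational hardness of certifying bounds on constrained PCA problems. arXiv:1902.07324.

[12] G. Bresler, A. Harbuzova. Computational equivalence of spiked covariance and spiked Wigner models via Gram–Schmidt perturbation. arXiv:2503.02802.

[13] A. Kitaev, A. Shen, M. Vyalyi. *Classical and Quantum Computation*. AMS, 2002.

[14] G. Golub, J. Welsch. Calculation of Gauss quadrature rules. *Math. Comp.*, 1969.

[15] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *PTRF*, 1999.

[16] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*, 2014.

[17] M. Szegedy. Quantum speed-up of Markov chain based algorithms. *FOCS*, 2004; A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. *STOC*, 2019.

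[18] A. Chandra, L. Stockmeyer, U. Vishkin. Constant depth reducibility. *SIAM J. Comput.*, 1984.

[19] W. Merrill, A. Sabharwal. The parallelism tradeoff: limitations of log-precision Transformers. *TACL*, 2023.

[20] N. Immerman, S. Landau. The complexity of iterated multiplication. *Inform. and Comput.*, 1995.

[21] B. Rossman. Formula size-depth tradeoffs for iterated sub-permutation matrix multiplication. arXiv:2406.16015.

[22] R. DeVore, G. Lorentz. *Constructive Approximation*. Springer, 1993.

[23] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

[24] A. Bloemendal, L. Erdős, A. Knowles, H.-T. Yau, J. Yin. Isotropic local laws for sample covariance and generalized Wigner matrices. *Electron. J. Probab.*, 2014. arXiv:1308.5729.

[25] R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

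[26] S. Muroga. *Threshold Logic and Its Applications*. Wiley, 1971.
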